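# Persistence diagrams of estimated heat kernel signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an i.i.d. sample with unknown density on an unknown closed manifold of dimension $d\ge2$, we study the persistence diagram of the heat kernel signature computed from the density-corrected graph Laplacian with bandwidth $\varepsilon$. Once $n\varepsilon^d$ exceeds a power of $\log n$, the critical points of the estimate correspond exactly to those of the true signature, although its Hessian may diverge. Births and deaths are jointly asymptotically normal at the scale $(n^{-1}\varepsilon^{4-d}+n^{-2}\varepsilon^{-d})^{1/2}$, with an explicit covariance. For $d\le3$ this scale is $o(n^{-1/2})$, and the limit has a phase transition at $n\varepsilon^4\asymp1$. Extrapolation in the bandwidth gives asymptotically exact confidence sets for the true diagram.

## 1 Introduction

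When data lie on a low-dimensional manifold, one often wants a description of its shape that depends neither on the embedding nor on the sampling density. The heat kernel signature (HKS) of Sun et al. (2009), the diagonal of the heat kernel, is a standard choice. Signatures of different shapes have different domains, so they are commonly compared through their persistence diagrams (Dey et al., 2010; Skraba et al., 2010). Statistical use of such a diagram requires its sampling distribution.

The known route to that distribution is due to Chazal et al. (2017), who treat estimators with a fixed smoothing parameter. Uniform convergence of two derivatives identifies the critical points, and a limit theorem for the function then gives one for the critical values. Both steps break down for the HKS. At small bandwidths the Hessian of the estimate diverges, and at a critical point the leading random error vanishes.

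We prove three results for the diffusion maps estimator of the HKS.

1. It has *no spurious critical points*, and it pairs its critical values correctly, down to a logarithmic factor from the connectivity threshold.
2. Its persistence diagram satisfies a *central limit theorem* over essentially the same range of bandwidths. The limit comes from a competition between observations near the critical points and close pairs of observations anywhere on the manifold. For surfaces the fluctuations can be as small as $n^{-3/4}$.
3. Combining three bandwidths gives *asymptotically exact confidence sets* for the true diagram. For surfaces their radius can be $n^{-2/3+o(1)}$.

The closest work is Bae and Polonik (2026a). They bound the error of a smoothed HKS estimator and of its first two derivatives, and they show that normalized smoothing of a *known* function has smaller variance at critical points. For the graph Laplacian, with bandwidth $\eta\ge n^{-1/(4d+13)}$, they use the error bound of Dunson et al. (2021). Their normal approximation for the HKS therefore contains the term $\eta\sqrt{n\varepsilon^{d-2}}$, which does not tend to zero when $d\ge2$ and $n\varepsilon^d\to\infty$. Here the randomness of the graph Laplacian is part of the limit.

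Li et al. (2025) and Bae and Polonik (2026b) prove $\sqrt n$ limit theorems for eigenvalues of graph Laplacians without density correction. Neither result is centered at the true value, and the second paper leaves the density-corrected case open. Calder et al. (2022) prove Lipschitz estimates for eigenvectors. Cheng and Wu (2026) approximate the heat semigroup by powers of a transition matrix and leave entrywise heat kernel estimates open. We know of no earlier limit law for the persistence diagram of an estimated HKS.

Section 2 defines the estimator. Sections 3 and 4 treat critical points and asymptotic normality, Section 5 gives applications, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

Let $\Delta=-\operatorname{div}\nabla$, and let $G_t(x,y)$ be the kernel of $Q_t=e^{-t\Delta}$. For a fixed $\tau>0$, the HKS is $H(x)=G_\tau(x,x)$. The following two assumptions hold throughout.

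**Assumption 2.1.** $\mathbb M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. The points $X_1,\dots,X_n$ are i.i.d. from a law $\mathbb P$ with a smooth positive density $\rho$ on $\mathbb M$. Their empirical measure is $\mathbb P_n$.

**Assumption 2.2.** $H$ is a Morse function whose critical points $x_1,\dots,x_{\bar l}$ have distinct values.

Assumption 2.2 holds, for example, for all small $\tau$ if the scalar curvature has the same property.

We write $\mathrm{Dgm}(f)$ for the persistence diagram of the sublevel sets of $f$, in all degrees and with coefficients in a field, and $d_B$ for the bottleneck distance. The stability theorem states that $d_B(\mathrm{Dgm}f,\mathrm{Dgm}f')\le\|f-f'\|_\infty$ (Cohen-Steiner et al., 2007).

Let $k=2m$ be an even integer, and put
$$h=\varepsilon^2=\tau/k,\qquad N=n\varepsilon^d,\qquad K(x,y)=(4\pi h)^{-d/2}e^{-|x-y|^2/4h},$$
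where $|\cdot|$ is the norm of $\mathbb R^D$. For a measure $\nu$ write $K\nu=\int K(\cdot,y)\,\nu(dy)$, and define
$$q=K\nu,\qquad \mu=\nu/q,\qquad \omega=K\mu,\qquad \Pi=\omega\mu,\qquad Tu=K(u\mu)/\omega .$$
Thus $T$ is normalized kernel smoothing with the density correction of Coifman and Lafon (2006). The kernels of its powers with respect to $\Pi$ are
$$p_1(x,y)=\frac{K(x,y)}{\omega(x)\omega(y)},\qquad p_{j+1}(x,\cdot)=Tp_j(x,\cdot).$$
They are symmetric, and
$$p_{i+j}(x,z)=\Pi\big(p_i(x,\cdot)\,p_j(z,\cdot)\big).\tag{1}$$
Set $H^\nu(x)=p_k(x,x)$. Our estimator is $\widehat H=H^{\mathbb P_n}$.

In matrix terms, let $W_{ij}=K(X_i,X_j)/(n^2q(X_i)q(X_j))$, with degree matrix $D_W$. Then
$$\widehat H=\sum_j(1-h\hat\lambda_j)^k\hat\phi_j^2,$$
where $(\hat\lambda_j,\hat\phi_j)$ are the $D_W$-orthonormal eigenpairs of $(I-D_W^{-1}W)/h$. The eigenvectors are extended off the sample by $\hat\phi_j=T\hat\phi_j/(1-h\hat\lambda_j)$.

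## 3 Recovery of the critical points

**Theorem 3.1.** There are $\varepsilon_0,C>0$, depending on $\mathbb M,\rho,\tau$, such that if $\varepsilon<\varepsilon_0$ and $N\ge C(\log n)^5$, the following hold with probability at least $1-n^{-10}$.

(a) $\widehat H$ is a Morse function on $\mathbb M$ with exactly $\bar l$ critical points $\hat x_1,\dots,\hat x_{\bar l}$. The point $\hat x_l$ has the same index as $x_l$, and
$$|\hat x_l-x_l|\le C\big(\varepsilon^2+\sqrt{\log n/N}\big)\log(1/\varepsilon).$$

(b) $\mathrm{Dgm}(\widehat H)$ is obtained from $\mathrm{Dgm}(H)$ by replacing each coordinate $H(x_l)$ by $V_l=\widehat H(\hat x_l)$. Moreover,
$$d_B(\mathrm{Dgm}\widehat H,\mathrm{Dgm}H)=\max_l|V_l-H(x_l)|.$$

This does not follow from convergence in $C^2$. Under Assumption 4.1 below, if $n\varepsilon^{d+2}\to0$, the Hessian of $\widehat H$ diverges in probability at every regular point of $H$ (Remark A.8). The theorem holds because the divergent part of the Hessian is proportional to the gradient.

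## 4 Asymptotic normality of the persistence diagram

By Theorem 3.1, the diagram is described by the vector $V=(V_l)_{l\le\bar l}$.

**Assumption 4.1.** Both $n\varepsilon^d$ and $1/\varepsilon$ grow faster than every power of $\log n$.

The limiting covariance has a local and a global part. For the first, let $A_l$ be the Hessian of $z\mapsto G_\tau(x_l,z)$ at $z=x_l$, and put
$$v_l=\frac{2\|A_l\|_F^2+(\operatorname{tr}A_l)^2}{\rho(x_l)},\qquad \varphi(\zeta)=4e^{-|\zeta|^2}\coth(|\zeta|^2/2),$$
$$c(\varphi)=\frac{1}{d(d+2)(2\pi)^{d}}\int_{\mathbb R^d}|\zeta|^4\varphi(\zeta)^2d\zeta,\qquad \Sigma^{\rm loc}=c(\varphi)\operatorname{diag}(v_l).$$
For the second, let $d\le3$. For $z\ne x_l$ and $\zeta\in T_z\mathbb M$, define
$$f_l(z)=\Delta_z\!\int_0^\tau G_t(x_l,z)G_{\tau-t}(x_l,z)\,dt,\qquad B_l(z)=\int_0^\tau\nabla_zG_t(x_l,z)\otimes\nabla_zG_{\tau-t}(x_l,z)\,dt,$$
$$S_l(z,\zeta)=\big(e^{-|\zeta|^2}-e^{-3|\zeta|^2}\big)\big(4\zeta^\top B_l(z)\zeta-f_l(z)\big),$$
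$$\Sigma^{\rm glob}_{ll'}=\frac1{2(2\pi)^d}\int_{\mathbb M}\int_{T_z\mathbb M}\frac{S_l(z,\zeta)S_{l'}(z,\zeta)}{\rho(z)^2}\,d\zeta\,dz .$$
The proof shows that these integrals are finite.

**Theorem 4.2.** Let Assumption 4.1 hold, suppose that $n\varepsilon^4/(1+n\varepsilon^4)\to\beta\in[0,1]$, and set
$$s_n^2=\frac{\varepsilon^{4-d}}{n}+\frac1{n^2\varepsilon^d}.$$
There are deterministic vectors $b_n$, with $b_{n,l}=H(x_l)+O(\varepsilon^2+(\log n)^3/N)$, such that
$$\frac{V-b_n}{s_n}\ \to\ \mathcal N\big(0,\ \beta\,\Sigma^{\rm loc}+(1-\beta)\,\Sigma^{\rm glob}\big)$$
in distribution. If $d\ge4$, then $\beta=1$ and the second term is omitted.

No coordinate of the limit is degenerate. Indeed, $\operatorname{tr}A_l=\partial_\tau G_\tau(x_l,x_l)<0$ and $\int f_l=-2H(x_l)\neq0$. Hence $s_n$ is the exact order of the fluctuations.

If $n\varepsilon^4\to\infty$, the limit is produced by observations within distance $O(\varepsilon)$ of the critical points, and births and deaths are asymptotically independent. The factor $v_l$ has the form found by Bae and Polonik (2026a) for a known function, but it involves the Hessian of the heat kernel in one variable instead of the Hessian of $H$.

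If $n\varepsilon^4\to0$, the limit is produced by a degenerate U-statistic over close pairs of observations on the whole manifold. For $d\le3$ the order of $s_n$ is smallest at the transition, where $s_n\asymp n^{-1+d/8}$.

## 5 Applications

### 5.1 Confidence sets for the true diagram

Let $V^{(a)}$ be the vector $V$ computed with $ak$ steps, that is, with bandwidth $\varepsilon/\sqrt a$. The entries of different $V^{(a)}$ are matched by their order. Put
$$\widetilde V=\tfrac13\big(V^{(1)}-6V^{(2)}+8V^{(4)}\big),\qquad \tilde\varphi(\zeta)=\tfrac13\varphi(\zeta)-\tfrac12\varphi(\zeta/\sqrt2)+\tfrac16\varphi(\zeta/2).$$
Let $\widetilde{\mathrm{Dgm}}$ be $\mathrm{Dgm}(\widehat H)$ with $V$ replaced by $\widetilde V$. We estimate $v_l$ by
$$\hat v_l=\frac{T\big[(p_k(\hat x_l,\cdot)-V_l)^2\big](\hat x_l)}{h^2q(\hat x_l)} .$$

**Theorem 5.1.** If $n\varepsilon^{d+4}/(\log n)^6\to\infty$ and $n\varepsilon^{d+8}\to0$, then $\hat v_l\to v_l$ in probability, and
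$$\sqrt{n\varepsilon^{d-4}}\,\big(\widetilde V_l-H(x_l)\big)_{l}\ \to\ \mathcal N\big(0,\,c(\tilde\varphi)\operatorname{diag}(v_l)\big)$$
in distribution.

Together with Theorem 3.1(b), this gives the following.

**Corollary 5.2.** Let $Z_l$ be independent standard normal variables, and let $\hat z_\alpha$ be the $(1-\alpha)$-quantile of $\max_l(c(\tilde\varphi)\hat v_l)^{1/2}|Z_l|$ given the data. Under the conditions of Theorem 5.1,
$$\Pr\Big(d_B\big(\widetilde{\mathrm{Dgm}},\mathrm{Dgm}H\big)\le\hat z_\alpha\big/\sqrt{n\varepsilon^{d-4}}\Big)\to1-\alpha .$$

With $\varepsilon=n^{-1/(d+4)}(\log n)^2$, the radius is $n^{-4/(d+4)+o(1)}$.

### 5.2 Computing the diagram from the sample

So far $\widehat H$ has been viewed as a function on $\mathbb M$. Its formula defines it on all of $\mathbb R^D$, and for surfaces the unknown domain can be replaced by a union of balls.

**Proposition 5.3.** Let $d=2$, let Assumption 4.1 hold, and let $\mathcal U$ be the union of the balls of radius $n^{-1/2}\log n$ about the $X_i$. Then
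$$d_B\big(\mathrm{Dgm}(\widehat H|_{\mathcal U}),\mathrm{Dgm}(\widehat H|_{\mathbb M})\big)=o_P(s_n).$$

## 6 Discussion

The estimator uses the same graph Laplacian as Bae and Polonik (2026a). It differs from theirs in keeping all eigenpairs, normalizing them by the degrees, running the diffusion in discrete time, and extending it with the kernel of the graph.

We make no minimax claim. A noiseless $C^\infty$ manifold can be reconstructed at any polynomial rate by local polynomials (Aamari and Levrard, 2019). Our results describe the sampling error of the graph method. We have not optimized the power of the logarithm in Theorem 3.1, and Theorem 4.2 comes without a Berry–Esseen rate.

## A Proofs

Comparing $T^j$ with the heat semigroup by telescoping is also the starting point of Cheng and Wu (2026). Lemmas A.4 and A.7 are perturbative forms of the regularity estimates and two-scale expansions of homogenization (Avellaneda and Lin, 1987; for point clouds, Armstrong and Venkatraman, 2023). The use of the Efron–Stein inequality for the remainder follows Li et al. (2025).

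### A.1 Auxiliary results

Constants depend only on $\mathbb M,\rho,\tau$ and on orders of differentiation. Euclidean and geodesic distances on $\mathbb M$ are comparable. Put $L=\log(1/\varepsilon)$, $t_j=jh$ and $Q=Q_h$. A superscript $0$ marks the object obtained by replacing $(T,\Pi)$ with $(Q,\mathrm{vol})$. For example, $p_j^0=G_{t_j}$.

A *weight* is a positive function with $w(y)\le Cw(z)(1+|y-z|/\varepsilon)^C$. We write
$$u\preceq w\quad\text{if}\quad \varepsilon^a|\nabla^au|\le C_aw\ \text{ for all }a\ge0 .$$
A kernel is *local* if, in both variables jointly, it is $\preceq\varepsilon^{-d}(1+|x-y|/\varepsilon)^{-c}$ for every $c$.

We use the expansion
$$G_t\sim(4\pi t)^{-d/2}e^{-\mathrm{dist}^2/4t}\sum_it^i\alpha_i,\qquad\alpha_0=1+O(\mathrm{dist}^2),$$
which may be differentiated term by term (Berline et al., 1992, Chapter 2). Together with $|x-y|^2=\mathrm{dist}^2+O(\mathrm{dist}^4)$ and Taylor's formula, it gives four facts.

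**(K1)** For $t\le3\tau$ and every $c$, $\ |\nabla_x^a\nabla_z^bG_t|\lesssim t^{-(d+a+b)/2}(1+|x-z|/\sqrt t)^{-c}$.

**(K2)** $K$, $G_h$ and $(K-G_h)/h$ are local, and $K\mathbb P=\rho+O(h)$ in every $C^a$.

**(K3)** If $|\nabla^bF|\le w$ for $b\le a$, then $|\nabla^aQ_sF|\lesssim w$ for $s\le h$.

**(K4)** Let $f,\bar f$ be smooth and $Y=\nabla f\cdot\nabla$. Up to $h$ times local kernels,
$$G_h(z,y)(f(y)-f(z))=2hY_zG_h(z,y)=-2hY_yG_h(z,y).$$
Up to $h\varepsilon$ times a local kernel,
$$G_h(z,y)\big[(f(y)-f(z))(\bar f(y)-\bar f(z))-2h\nabla f\cdot\nabla\bar f(z)\big]=4h^2\nabla_z^2G_h(\nabla f,\nabla\bar f).$$

Similarly, $(Y_z+Y_y)G_h$ is local for every smooth vector field $Y$. Integration by parts then gives
$$(YQ-QY)v\preceq\varepsilon w\qquad\text{if }\nabla v\preceq w.\tag{2}$$

With $a_0=2d+2$, define a norm on complex measures by
$$\|\xi\|=\sup\Big\{|\xi(u)|:\ \sum_{a\le a_0}\varepsilon^a\!\int|\nabla^au|\le1\Big\}.$$

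**Lemma A.1.** There is $C_0$ such that, if $N\ge\log n$, then $\|\mathbb P_n-\mathbb P\|\le\delta_n:=C_0\sqrt{\log n/N}$ with probability at least $1-n^{-10}$.

*Proof.* Take a partition of unity, with members $\preceq1$, subordinate to $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ with bounded overlap. Rescale one ball to unit size, where $W^{a_0,1}\subset W^{d+1,2}\subset C^0$.

The restriction of $\delta_{X_i}$ to this ball lies in the dual of $W^{d+1,2}$. It has norm $O(1)$ and second moment $O(\varepsilon^d)$. By Bernstein's inequality in Hilbert spaces (Pinelis, 1994), the restriction of $\mathbb P_n-\mathbb P$ has dual norm at most
$$C\big(\sqrt{\varepsilon^d\log n/n}+\log n/n\big)\lesssim\varepsilon^d\sqrt{\log n/N},$$
except with probability $n^{-12}$. Take a union bound and sum over the partition. ∎

In the rest of this subsection, $\nu$ is any complex measure with $\|\nu-\mathbb P\|\le\delta$. Put $\theta=\delta+h$ and $\kappa=\theta L$. For small $\theta$, (K2) gives
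$$q/\rho-1\preceq\theta,\qquad\omega-1\preceq\theta,\qquad\|\mu-\mathrm{vol}\|+\|\Pi-\mathrm{vol}\|\lesssim\theta.\tag{3}$$
Define $\Gamma(u,v)=T(uv)-Tu\,Tv$ and
$$\mathcal E(u,v)=\Pi\big(v(I-T)u\big)=\tfrac12\iint K(y,z)(u(y)-u(z))(v(y)-v(z))\,\mu(dy)\mu(dz).$$

**Lemma A.2.** Suppose that $\nabla u\preceq w$ and $\nabla v\preceq w'$.

(a) $(T-Q)u\preceq\theta\varepsilon w$, $\ \Gamma(u,v)\preceq hww'$, and $(\Gamma-\Gamma^0)(u,v)\preceq\theta hww'$.

(b) $|\mathcal E(u,v)|\lesssim h\int ww'$ and $|(\mathcal E-\mathcal E^0)(u,v)|\lesssim\theta h\int ww'$.

(c) If also $v\preceq w_0$ and $(I-T)u\preceq w_1$, then $\big|\int v\,(T-Q)u\big|\lesssim\theta\int(hww'+w_0w_1)$.

The hypotheses are needed only for $a\le a_0$ in the definition of $\preceq$.

*Proof.* The expressions in (a) and (b) do not change when constants are subtracted from $u$ and $v$. We have $u-u(z)\preceq\varepsilon w(z)(1+|\cdot-z|/\varepsilon)^C$, and likewise for $v$. Local kernels absorb the polynomial factor. By (K2) and (3), replacing one of $K,\mu,\omega$ by $G_h,\mathrm{vol},1$ causes an error with an extra factor $\theta$. This proves (a) and (b). Part (c) follows from the identity
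$$\int v\,(T-Q)u=(\Pi-\mathrm{vol})\big(v(I-T)u\big)-(\mathcal E-\mathcal E^0)(u,v).\tag{4}$$
∎

Let $g_j(x,z)=t_j^{-d/2}(1+|x-z|/\sqrt{t_j})^{-d-4}$. These functions are weights. Splitting the integral according to whether $y$ is closer to $x$ or to $z$ shows that $\int g_i(x,y)g_j(y,z)\,dy\lesssim g_{i+j}(x,z)$. Write $\partial p_j=p_{j+1}-p_j$.

**Proposition A.3.** If $\kappa$ is sufficiently small, then for $1\le j\le2k$ and $a,b,c\in\{0,1\}$,
$$\partial^c\nabla_x^a\nabla_z^b(p_j-p_j^0)\preceq\kappa\,j^{-c}t_j^{-(a+b)/2}g_j$$
as a function of $z$, uniformly in $x$. The same bounds without $\kappa$ hold for $p_j^0$ and $p_j$.

*Proof.* For $p_j^0$ use (K1). For bounded $j$, the kernel $(p_j-p_j^0)/\theta$ is local, which proves the claim.

Put $u_j=p_j(x,\cdot)$. We show by induction that $\nabla u_j$, and its $\varepsilon$-scaled derivatives of order at most $a_0$ in each variable, are bounded by $At_j^{-1/2}g_j$. Here $A$ is twice the corresponding constant for $p_j^0$. Suppose that this holds for $j\le j_0$. For $j=i+i'$, (1) gives
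$$\partial p_j(x,z)=-\mathcal E\big(p_i(x,\cdot),p_{i'}(z,\cdot)\big).\tag{5}$$
Taking $i=\lfloor j/2\rfloor$ shows that $(I-T)u_j=-\partial u_j$ and the same scaled derivatives are $O(A^2j^{-1}g_j)$ for $j\le j_0$. Now write
$$u_{j_0+1}-u^0_{j_0+1}=Q^{j_0}(u_1-u_1^0)+\sum_{j=1}^{j_0}Q^{j_0-j}(T-Q)u_j,$$
and apply $\nabla_z^b$ with $b\in\{0,1\}$.

By (K1) and Lemma A.2(a), the first term and the term $j=j_0$ are $O(\theta At_{j_0}^{-b/2}g_{j_0})$. For $i=j_0-j\ge1$, Lemma A.2(c) with $v=\nabla_z^bp_i^0(z,\cdot)$ gives the bound
$$C\theta A^2\big((ij)^{-1/2}+j^{-1}\big)t_i^{-b/2}g_{j_0}.$$
The sum over $j$ is $O(\kappa A^2t_{j_0}^{-b/2}g_{j_0})$. Further scaled derivatives in $z$ fall on $v$, and those in $x$ fall on $u_j$, without changing the bounds. For small $\kappa$ this closes the induction and proves the cases $a=c=0$.

Comparing (5) with its heat kernel version gives the case $a=b=0$, $c=1$. For the remaining cases, use (1) to write $p_j$ as a convolution of three kernels with comparable indices. Put the spatial derivatives on the outer factors and $\partial$ on the middle one. Then replace the factors and $\Pi$ by their counterparts, one at a time. ∎

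The next lemma shows that the error is smaller near points where the gradient is small.

**Lemma A.4.** Let $\kappa L$ be sufficiently small. Fix $x$, and put $u=p_k(x,\cdot)$, $r=|z-x|$ and $\chi(z)=\langle\nabla u(x)-\nabla u^0(x),z-x\rangle$. Then
$$\nabla(u-u^0-\chi)\preceq\kappa L\,w,\qquad w=r+\varepsilon+|\nabla u(x)|.$$

*Proof.* The difference $e=u-u^0$ satisfies $(I-Q)e=-\partial e+(T-Q)u$. Hence $e=e_1+e_2$, where
$$e_1=Q^ke-\sum_{i=0}^{k-1}Q^i\partial e,\qquad e_2=\sum_{i=0}^{k-1}Q^i(T-Q)u.\tag{6}$$
Since $e\preceq\kappa$ and $\partial e\preceq\kappa h$, (K1) gives $\nabla e_1\preceq\kappa$ and $\nabla^2e_1\preceq\kappa L$.

Let $A<\infty$ be the least constant such that $\varepsilon^a|\nabla^{a+1}u|\le Aw$ for $a\le a_0$. We bound $\nabla e_2(z)-\nabla e_2(x)$, viewed as a vector in $\mathbb R^D$. The term $i=0$ is $O(\theta Aw(z))$.

For $i\ge1$, apply Lemma A.2(c) to $v=\nabla_zp_i^0(z,\cdot)-\nabla_xp_i^0(x,\cdot)$. We may take $w_1=h$, $w'=t_i^{-1/2}w_0$, and
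$$w_0=t_i^{-1/2}\big(g_i(z,\cdot)+g_i(x,\cdot)\big)\ \text{ if }t_i\le r^2,\qquad w_0=rt_i^{-1}g_i(z,\cdot)\ \text{ if }t_i>r^2.$$
The integral of $w$ against $g_i(z,\cdot)$ or $g_i(x,\cdot)$ is $O(w(z)+\sqrt{t_i})$. In both cases the term is therefore $O(\theta(A+1)w(z)/i)$. For $a\ge1$, the quantity $\varepsilon^a\nabla^{a+1}e_2(z)$ is treated as in the second case, with $\varepsilon$ in place of $r$.

Sum over $i$. As all derivatives of $\chi$ are $O(\kappa)$, we obtain
$$\nabla(e-\chi)\preceq(\kappa L+\kappa A)w.$$
The function $u^0+\chi$ has bounded derivatives and has gradient $\nabla u(x)$ at $x$, so $\nabla(u^0+\chi)\preceq w$. Thus $A\le C+C\kappa A$, and $A\lesssim1$. ∎

### A.2 Proof of Theorem 3.1

From now on $\delta=\delta_n$, and $\mathcal G$ is the convex set of probability measures with $\|\nu-\mathbb P\|\le\delta$. The hypotheses make $\kappa L$ as small as required. We prove the assertions for every $\nu\in\mathcal G$, which suffices by Lemma A.1.

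Proposition A.3 gives $\|H^\nu-H\|_{C^1}\lesssim\kappa$. By symmetry of $p_k$, with $u=p_k(x,\cdot)$,
$$\nabla H^\nu(x)=2\nabla u(x),\qquad\nabla^2H^\nu(x)=2\nabla^2u(x)+2\operatorname{sym}\nabla_x\nabla_zp_k(x,x).$$
Proposition A.3 and Lemma A.4 therefore give
$$|\nabla^2H^\nu(x)-\nabla^2H(x)|\lesssim\kappa L\big(1+|\nabla H^\nu(x)|/\varepsilon\big).\tag{7}$$

Every critical point of $H^\nu$ lies within $C\kappa$ of some $x_l$. By (7) it is nondegenerate, with the index of $x_l$ and a bounded inverse Hessian. On a small fixed sphere about $x_l$, the fields $\nabla H^\nu$ and $\nabla H$ have the same degree $(-1)^{\operatorname{ind}x_l}$. Each zero of $\nabla H^\nu$ inside the sphere contributes this same sign, so there is exactly one. This proves (a).

For a Morse function with distinct critical values, each critical value occurs exactly once among the finite coordinates of the diagram, and no other value occurs. By stability, the two diagrams can be matched within $C\kappa$, which is much smaller than the gaps between the $H(x_l)$. Every such matching must send the coordinate $H(x_l)$ to $V_l$. This proves (b). ∎

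### A.3 Proof of Theorem 4.2

Put $\sigma=\sqrt n\,s_n\asymp\varepsilon^{2-d/2}+N^{-1/2}$. Fix $l$. For $\nu\in\mathcal G$, let $\hat x(\nu)$ and $V_l(\nu)$ be the critical point of $H^\nu$ near $x_l$ and its value. We compute the derivative of $V_l$ and approximate it to accuracy $o(\sigma)$.

**Lemma A.5.** Fix $x$ and let $u_j=p_j(x,\cdot)$. The derivative of $\nu\mapsto H^\nu(x)$ in the direction $\dot\nu$ is $\dot\nu(\mathcal JF)$, where
$$\mathcal JF=\omega F/q-K(\omega F\mu/q),\qquad F=\sum_{j=0}^mF_j,$$
and
$$\begin{aligned}F_0&=2u_1\big(u_{k+1}-u_k(x)\big),\\ F_j&=2u_j(u_{k-j}-u_{k-j+2})-2\Gamma(u_j,u_{k-j})\qquad(0<j<m),\\ F_m&=u_m^2-2u_mu_{m+2}-u_{m+1}^2-\Gamma(u_m,u_m).\end{aligned}$$

*Proof.* We have
$$H^\nu(x)=\omega(x)^{-2}\int K(x,y_1)\cdots K(y_{k-1},x)\prod_i(\mu/\omega)(dy_i).$$
Let $R=\sum_{j=1}^{k-1}u_ju_{k-j}$. Since $\dot\omega=K\dot\mu$, the product rule gives
$$\dot H=\dot\mu\big(\omega\,[(I-T)R-2u_k(x)u_1]\big).$$
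Insert $T(u_ju_{k-j})=u_{j+1}u_{k-j+1}+\Gamma(u_j,u_{k-j})$ and fold each sum about its midpoint. The bracket becomes $F$. Finally, $\dot\mu=\dot\nu/q-(K\dot\nu)\mu/q$. ∎

By the implicit function theorem, $\hat x(\nu)$ is differentiable along segments in $\mathcal G$. Since it is a critical point, the derivative of $V_l$ is $\mathcal JF$ with $x=\hat x(\nu)$. By (3), for any $F'\preceq w$,
$$\mathcal JF'\preceq w,\qquad\mathcal JF'-(I-Q)(F'/\rho)\preceq\theta w.\tag{8}$$

We split the sum at $J=\lfloor t_*/h\rfloor$, where $t_*=(\log n)^{-12}$. Call a function depending on $\nu\in\mathcal G$ *negligible* if it is bounded by $E_n(|\cdot-\hat x(\nu)|)$, where $E_n$ is deterministic and nonincreasing, and
$$\varepsilon^dE_n(0)^2+\int_0^{\operatorname{diam}\mathbb M}E_n(r)^2r^{d-1}dr=o(\sigma^2).$$

#### The terms $j<J$

Let $\psi_l$ be the function on $\mathbb R^d$ with Fourier transform $-\zeta^\top A_l\zeta\,\varphi(\zeta)$. In normal coordinates on a small fixed ball about $x_l$, put
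$$I_x(y)=\rho(x_l)^{-1}\varepsilon^{2-d}\psi_l\big((y-x)/\varepsilon\big),$$
and set $I_x=0$ outside the ball.

**Lemma A.6.** The function $\mathcal J\sum_{j<J}F_j-I_{\hat x}$ is negligible. Also, $|\psi_l(z)|+|\nabla\psi_l(z)|\lesssim(1+|z|)^{-d}$.

*Proof.* Take $x=\hat x$ in Lemma A.4, so that $\nabla u_k(x)=0$, and put $U_j=u^0_{k-j}+\chi$. The derivatives of $U_j$ are bounded. Summing the bound on $\partial\nabla(u_i-u_i^0)$ from Proposition A.3 gives, for $1\le j\le m$,
$$\nabla U_j\preceq r+\sqrt{t_j},\qquad\nabla(u_{k-j}-U_j)\preceq\kappa L(r+\sqrt{t_j}).\tag{9}$$
For $j=0,-1$ the same holds with $\varepsilon$ in place of $\sqrt{t_j}$.

Let $\hat g_j=(1+r/\sqrt{t_j})^2g_j(x,\cdot)$, whose $L^2$-norm is $O(t_j^{-d/4})$. In bounds, read the index $0$ as $1$. Define
$$F_0^*=2u_1^0\big(U_{-1}-U_0(x)\big),\qquad F_j^*=2u_j^0(U_j-U_{j-2})-2\Gamma^0(u_j^0,U_j).$$
By (9), Lemma A.2(a) and Proposition A.3, we have $F_j\preceq h\hat g_j$ and $F_j-F_j^*\preceq\kappa Lh\hat g_j$.

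By (8), replacing each $\mathcal JF_j$ by $(I-Q)(F_j^*/\rho)$ therefore costs at most $C\kappa L\sum_{j<J}h\hat g_j$. For $d\ge4$, this function has norm $O(\kappa L^2\varepsilon^{2-d/2})$. For $d\le3$, it has norm
$$O(\kappa Lt_*^{1/4})=O\big((N\log n)^{-1/2}+h\big).$$
In both cases it is negligible.

The formula $\Gamma^0(u,v)=2\int_0^hQ_s(\nabla Q_{h-s}u\cdot\nabla Q_{h-s}v)\,ds$, with (K1), (K3) and (9), gives $|\nabla^aF_j^*|\lesssim ht_j^{-a/2}\hat g_j$. Since $I-Q=\int_0^hQ_s\Delta\,ds$, it follows that
$$|(I-Q)(F_j^*/\rho)|\lesssim hj^{-1}\hat g_j,\qquad\sum_jhj^{-1}\hat g_j\lesssim\varepsilon^{2-d}(1+r/\varepsilon)^{-d}.\tag{10}$$

It remains to find the limit of each term. Let $\gamma_j$ be the $\mathcal N(0,2jI_d)$ density, let $\gamma_0=0$, and put $A=A_l$ and $\mathcal A=A:\nabla^2$. Fix $j$. At the point $\mathrm{Exp}_x(\varepsilon z)$,
$$\varepsilon^du_j^0\to\gamma_j(z),\qquad h^{-1}\big(U_j-U_0(x)\big)\to\tfrac12z^\top Az-j\operatorname{tr}A,$$
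locally uniformly in $z$ and uniformly in $\nu$. In $\mathbb R^d$ with $h=1$, Gaussian integration by parts gives
$$\Gamma^0\big(\gamma_j,\tfrac12z^\top Az\big)=2\nabla\gamma_{j+1}\cdot Az+2\mathcal A\gamma_{j+1}=-(4j+2)\mathcal A\gamma_{j+1}-2(\operatorname{tr}A)\gamma_{j+1}.$$
Also, $(z^\top Az)\gamma_1=4\mathcal A\gamma_1+2(\operatorname{tr}A)\gamma_1$. Hence, for every $j\ge0$,
$$\varepsilon^{d-2}F_j^*\to(8j+4)\mathcal A\gamma_{j+1}+4(\operatorname{tr}A)(\gamma_{j+1}-\gamma_j).$$

Apply $I-Q$ and sum over $j$. The trace terms telescope to zero. With $s=e^{-|\zeta|^2}$, the rest has Fourier transform
$$-4\zeta^\top A\zeta\,(1-s)\sum_{j\ge0}(2j+1)s^{j+1}=-4\zeta^\top A\zeta\,\frac{s(1+s)}{1-s}=-\zeta^\top A\zeta\,\varphi(\zeta).$$
The Euclidean terms and their gradients satisfy (10) with $\varepsilon=1$, which gives the decay of $\psi_l$.

By (10) and dominated convergence, the remaining error is at most $\varepsilon^{2-d}\min\{o(1),C(r/\varepsilon)^{-d}\}$. This is negligible. ∎

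#### The terms $j\ge J$

A star in $O^*$ or $\preceq^*$ allows a factor $(\log n)^C$. Errors $O^*(\cdot)$ of functions are meant in the sense of $\preceq^*$. For $j\ge J$, all derivatives of $u_j^0$ are $O^*(1)$.

Put $\xi=(\nu-\mathbb P)/\rho$ and $\vartheta=(\delta+\varepsilon)^2$. By Assumption 4.1, errors $O^*(\vartheta)$ are negligible. We identify functions with measures through the volume. Since $K(\rho\xi)=\rho\,Q\xi+O(\varepsilon\delta)$, expanding the quotients gives, up to errors $O(\vartheta)$,
$$q/\rho=1+Q\xi,\quad\mu=\mathrm{vol}+(I-Q)\xi,\quad\omega=1+(Q-Q^2)\xi,\quad\Pi=\mathrm{vol}+(I-Q^2)\xi.\tag{11}$$

**Lemma A.7.** For any $x$ and $J\le j\le k$, the function $u=u_j$ satisfies
$$u=u^0+e_1+2h\nabla u^0\cdot\nabla Q\xi+e_3,\qquad\nabla e_1,\ \nabla^2e_1\preceq^*\theta,\qquad\nabla e_3\preceq^*\vartheta.$$

*Proof.* Use (6) for $u_j$. The bounds on $e_1$ follow as before, so it remains to expand $e_2$. Let $Y=\nabla u^0\cdot\nabla$. We claim that, if $v\preceq w_0$ and $\nabla v\preceq w'$, then
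$$\int v\,(T-Q)u=-2h\,\xi\big(Y(I-Q)Qv\big)+O^*\Big(\vartheta h\int(w_0+w')\Big).\tag{12}$$

Consider the two terms of (4). Both $\partial u$ and $\nabla\partial u$ are $O^*(h)$, so $(I-Q^2)(v\,\partial u)\preceq^*h\varepsilon(w_0+w')$. By (11), the first term of (4) belongs to the error in (12).

In the second term, Lemma A.2(b) lets us replace $u$ by $u^0$. By (K2) and (11), $(\mathcal E-\mathcal E^0)(u^0,v)$ equals $\xi((I-Q)Z)$ up to the same error, where
$$Z(z)=\int G_h(z,y)\big(u^0(y)-u^0(z)\big)\big(v(y)-v(z)\big)\,dy.$$
By (K4), $Z=2hYQv+O^*(h\varepsilon w')$. Now (2) proves (12).

Let $v_i=p_i^0(z,\cdot)$. The term $i=0$ of $e_2$ is $(T-Q)u^0+O^*(\varepsilon\vartheta)$. Since $Qu^0-u^0=O^*(h)$, the factor $1/\omega$ affects only the error. So (11), (K4) and (2) show that this term equals
$$-2h\,\xi\big(Y(v_1-v_2)\big)+O^*(\varepsilon\vartheta).$$
For $i\ge1$, apply (12) to the $z$-derivatives of $v_i$. The $i$-th term is $-2h\,\xi(Y(v_{i+1}-v_{i+2}))$ plus a function whose gradient is $O^*(\vartheta/i)$.

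The main terms telescope to $-2h\,\xi(Yv_1)+2h\,\xi(Yv_{k+1})$. By (K4), this is $2hYQ\xi(z)+O^*(h\delta)$. The gradient of the last error is $O^*(\varepsilon\delta)$. ∎

**Remark A.8.** The third term in Lemma A.7 is the effect of displacing the argument of $u^0$ by $2h\nabla Q\xi$. Taking $j=k$ in the formula for the Hessian in Section A.2 gives
$$\nabla^2\widehat H-\nabla^2H=2h\nabla^3Q\xi(\nabla H,\cdot,\cdot)+O^*(\vartheta/\varepsilon).$$
Where $\nabla H\ne0$, Lindeberg's theorem shows that the first term, multiplied by $\sqrt{n\varepsilon^{d+2}}$, has a nonzero Gaussian limit. If $n\varepsilon^{d+2}\to0$, this term dominates the error and diverges.

**Lemma A.9.** There is a deterministic symmetric kernel $\Lambda_l$, local up to logarithmic factors, such that at $x=\hat x(\nu)$,
$$\mathcal J\sum_{j\ge J}F_j=\int\Lambda_l(\cdot,y)\,(\nu-\mathbb P)(dy)+O^*(\vartheta).$$
If $d\le3$, then $\tfrac12\varepsilon^d\,\mathbb E[\Lambda_l\Lambda_{l'}(X_1,X_2)]\to\Sigma^{\rm glob}_{ll'}$.

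*Proof.* Let $u=u_j$, $\bar u=u_{k-j}$, $a=\nabla u^0$ and $\bar a=\nabla\bar u^0$. Up to errors $O^*(h\vartheta)$,
$$\begin{aligned}\Gamma(u,\bar u)&=\Gamma(u^0,\bar u^0)+\Gamma^0(u-u^0,\bar u^0)+\Gamma^0(u^0,\bar u-\bar u^0),\\ \Gamma(u^0,\bar u^0)&=2h\,a\cdot\bar a+4h^2\nabla^2(Q-Q^2)\xi\,(a,\bar a),\\ \Gamma^0(u-u^0,\bar u^0)&=2h\,\bar a\cdot\nabla Q(u-u^0)=2h\,\bar a\cdot\nabla e_1+4h^2\nabla^2Q^2\xi\,(a,\bar a).\end{aligned}$$
The first line follows from Lemma A.2(a). The second follows from (11) and the second part of (K4). The third follows from (K4), Lemma A.7 and (2).

The terms in $\xi$ add up to $4h^2\nabla^2(Q+Q^2)\xi\,(a,\bar a)$. Sum over $j$, and use Proposition A.3 for the parts of $F_j$ that do not involve $\Gamma$. This gives
$$\sum_{j\ge J}F_j=f_*+e-4hB_*:\nabla^2(Q+Q^2)\xi+O^*(\vartheta),\qquad e,\ \nabla e\preceq^*\theta.$$
Here $B_*=h\sum_{j=J}^{k-J}\nabla u_j^0\otimes\nabla u^0_{k-j}$, and $f_*$ is $\sum_{j\ge J}F_j$ with $u_i$ replaced by $u_i^0$ and $\Gamma(u,v)$ by $2h\nabla u\cdot\nabla v$. We may compute $f_*$ and $B_*$ with $x_l$ in place of $\hat x$. This changes them by $O^*(\theta)$ in every $C^a$, which is absorbed in $e$ and the error.

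By (8), $\mathcal Je=O^*(\vartheta)$. By (11), up to $O^*(\vartheta)$,
$$\mathcal Jf_*=\frac{f_*}\rho\Big[(1-Q^2\xi)-\big(1+(Q-Q^2-Q^3)\xi\big)\Big]=-\frac{f_*}\rho(Q-Q^3)\xi.$$
The terms of order one cancel here because of the density correction.

For the term with $B_*$, use (8), (2) and $(I-Q)(Q+Q^2)=Q-Q^3$. We obtain the expansion with the kernel
$$-\frac{\big(f_*(y)+4hB_*(y):\nabla_y^2\big)(G_h-G_{3h})(y,y')}{\rho(y)\rho(y')}.$$
Its symmetrization $\Lambda_l$ differs from it by $O^*(\varepsilon)$ times a local kernel, so the expansion also holds with $\Lambda_l$.

In normal coordinates at $y$, Plancherel's formula shows that $\frac12\varepsilon^d\,\mathbb E[\Lambda_l\Lambda_{l'}]$ equals, up to $O^*(\varepsilon)$, the expression for $\Sigma^{\rm glob}_{ll'}$ with each $(f_l,B_l)$ replaced by the corresponding $(f_*,B_*)$. Write $G_t=G_t(x_l,\cdot)$. Integration by parts in $t$ gives
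$$f_l=4\int_0^{\tau/2}G_t\,\Delta G_{\tau-t}\,dt-2G_{\tau/2}^2-2\operatorname{tr}B_l .$$
Thus $f_*$ and $B_*$ are Riemann sums for $f_l$ and $B_l$, with error $O^*(h)$, in which the times $t$ with $\min(t,\tau-t)<t_*$ are omitted. Since $\nabla G_\tau(x_l)=0$, the integrands have $L^2$-norm $O(t^{-d/4})$ for $t\le\tau/2$. For $d\le3$ this is integrable, so $f_*\to f_l$ and $B_*\to B_l$ in $L^2$. ∎

#### Concentration of the critical point

Differentiate $F$ in $x$ and then set $x=\hat x$. By symmetry, $\nabla_xp_k(x,z)$ vanishes at $z=x$, so $\nabla_xu_{k+1}\preceq r+\varepsilon$. With (9) and Proposition A.3, this gives $\nabla_xF_j\preceq ht_j^{-1/2}\hat g_j$ for $j<m$, and $\nabla_xF_m\preceq1$.

The inverse Hessian at $\hat x$ is bounded. Hence the derivative of $\hat x(\nu)$ in the direction $\delta_y$ is at most a constant times
$$1+\sum_{j<m}ht_j^{-1/2}\hat g_j(y).\tag{13}$$
This function has supremum $O(\varepsilon^{1-d})$ and $L^2$-norm $O(L\varepsilon^{1-d/2})$. It changes by at most a constant factor when its center moves by $\varepsilon$.

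Let $\nu',\nu''$ be obtained from $\mathbb P_n$ by replacing $X_1$ with independent copies $X_1',X_1''$. Let $\nu_s=(1-s)\mathbb P_n+s\nu'$ and $x''=\hat x(\nu'')$. Outside an event of probability $3n^{-10}$, all these measures lie in $\mathcal G$, and then
$$|\hat x(\nu_s)-x''|\lesssim\varepsilon^{1-d}/n=\varepsilon/N.$$
We may therefore center (13) at $x''$, which is independent of $(X_1,X_1')$.

Set $\hat x=x_l$ off $\mathcal G$. The Efron–Stein inequality bounds the variance of $\hat x(\mathbb P_n)$ by $CL^2\varepsilon^2/N+Cn^{-9}$. So there is a deterministic $\bar x\in\mathbb M$ such that
$$\mathbb E|\hat x(\mathbb P_n)-\bar x|^2=o(\varepsilon^2),\qquad|\bar x-x_l|\lesssim\kappa.\tag{14}$$

#### The limit law

On $\mathcal G$ define
$$\mathcal R(\nu)=V_l(\nu)-\nu(I_{\bar x})-\tfrac12(\nu-\mathbb P)^{\otimes2}(\Lambda_l).$$
Set $\mathcal R=V_l=0$ off $\mathcal G$. Then $|\mathcal R|\lesssim n$. By Lemmas A.5, A.6 and A.9, the derivative of $\mathcal R$ at $\nu_s$ in the direction $\delta_y$ is bounded by
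$$E_n\big((|y-x''|-\varepsilon)_+\big)+\frac{C\varepsilon^{2-d}}{N}\Big(1+\frac{|y-x''|}\varepsilon\Big)^{-d}+|I_{x''}(y)-I_{\bar x}(y)|.$$
The first two terms have $L^2$-norm $o(\sigma)$. The third has norm $O(\varepsilon^{1-d/2}|x''-\bar x|)$. By independence and (14),
$$\mathbb E|\mathcal R(\nu')-\mathcal R(\mathbb P_n)|^2=o(\sigma^2/n^2).$$
The Efron–Stein inequality gives $\operatorname{Var}\mathcal R(\mathbb P_n)=o(s_n^2)$.

Let $\tilde\Lambda_l$ be $\Lambda_l$ centered in each variable. It differs from $\Lambda_l$ by $O^*(1)$. The diagonal part of the quadratic term has variance $O^*(n^{-3}\varepsilon^{-2d})=o(s_n^2)$. With $b_{n,l}=\mathbb EV_l(\mathbb P_n)$, we conclude that
$$V_l-b_{n,l}=(\mathbb P_n-\mathbb P)(I_{\bar x})+\frac1{n^2}\sum_{i<j}\tilde\Lambda_l(X_i,X_j)+o_P(s_n).\tag{15}$$

The two terms are uncorrelated. The functions $I_{\bar x}$ for different $l$ have disjoint supports and means $O(hL)$. By Plancherel's formula and the fourth moments of the sphere, $\|\psi_l\|_2^2=c(\varphi)\rho(x_l)v_l$. The first term of (15) therefore has covariance matrix $n^{-1}\varepsilon^{4-d}(\Sigma^{\rm loc}+o(1))$.

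For $d\le3$, the second term has covariance matrix $n^{-2}\varepsilon^{-d}(\Sigma^{\rm glob}+o(1))$. For $d\ge4$ its variance is $O^*(n^{-2}\varepsilon^{-d})=o(s_n^2)$, because $n\varepsilon^4\ge N$.

We now use Theorem 2.1 of Jammalamadaka and Janson (1986). It states that a sum $\sum_{i<j}\phi_n(X_i,X_j)$, with symmetric $\phi_n$ and standard deviation of order $s_n$, is asymptotically normal if
$$\sup|\phi_n|=o(s_n)\qquad\text{and}\qquad\sup_y\mathbb E|\phi_n(y,X_1)|=o(s_n/n).$$
Up to a constant, any linear combination over $l$ of the main terms of (15) has this form. The two suprema are $O^*(n^{-2}\varepsilon^{-d})$ and $O^*(n^{-2}\varepsilon^{2-d})$, so both conditions follow from Assumption 4.1. A combination with limiting variance zero tends to zero in probability after division by $s_n$. The Cramér–Wold device gives the stated limit.

#### The centering

The following lemma completes the proof of Theorem 4.2.

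**Lemma A.10.** There are constants $c_{l,1},c_{l,2}$ such that
$$b_{n,l}=H(x_l)+c_{l,1}h+c_{l,2}h^2+O\big(h^3+(\log n)^3/N\big).$$

*Proof.* *Step 1: smoothness at $\nu=\mathbb P$.* Now $\rho/q$ and $\omega$ have expansions $1+O(h)$ in powers of $h$, in every $C^a$. Up to $O(\varepsilon^\infty)$, both $Tf(x)$ and $Qf(x)$ are integrals of $f(\mathrm{Exp}_x\varepsilon z)$ against kernels $\gamma_1(z)+O(h)$. These kernels are uniformly smooth in $(x,z)$ and rapidly decreasing in $z$. Hence
$$\|(T-Q)f\|_{C^a}+\varepsilon\|(T-Q)f\|_{C^{a+1}}\lesssim h\|f\|_{C^a}.$$
Insert this in $T^j=Q^j+\sum_{i<j}Q^{j-1-i}(T-Q)T^i$. For $j\le k$, Gronwall's inequality gives $\|T^j\|_{C^a\to C^a}\lesssim1$, and then $\|T^j\|_{C^a\to C^{a+1}}\lesssim t_j^{-1/2}$. As $p_{\lfloor m/2\rfloor}$ is bounded, $p_m(y,\cdot)$ is bounded in every $C^a$. By (1), so is $H^{\mathbb P}$.

*Step 2: expansion at $\nu=\mathbb P$.* Taylor's formula gives $T\sim I-h\Delta+\sum_{i\ge2}h^i\mathcal D_i$, with differential operators $\mathcal D_i$. Odd powers of $\varepsilon$ vanish by parity.

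We argue as in Talay and Tubaro (1990). Fix $i_0$, put $f_0(t)=Q_tf$, and choose $f_i$ with $f_i(0)=0$ so that $f^h=\sum_{i<i_0}h^if_i$ satisfies $Tf^h(t)=f^h(t+h)+O(h^{i_0+1})$. Matching powers of $h$ prescribes $(\partial_t+\Delta)f_i$ as a sum of differential operators applied to $f_0,\dots,f_{i-1}$. Since $T$ is a contraction in the supremum norm, for some $a$,
$$T^mf=f^h(\tau/2)+O(h^{i_0}\|f\|_{C^a}).$$

The map $f\mapsto f_i(\tau/2)$ is a sum of time integrals of products of differential operators and at most $i+1$ heat operators, with total time $\tau/2$. One heat operator in each product has time bounded below, so this map has a smooth kernel. Let $\mathsf e(x,y)$ be the kernel of $f\mapsto f^h(\tau/2)$ with respect to $\Pi$. Apply the last display twice, using Step 1. Up to $O(h^{i_0})$,
$$p_k(x,y)=T^m[p_m(y,\cdot)](x)=\Pi\big(\mathsf e(x,\cdot)p_m(y,\cdot)\big)=T^m[\mathsf e(x,\cdot)](y)=\Pi\big(\mathsf e(x,\cdot)\mathsf e(y,\cdot)\big).$$
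So $H^{\mathbb P}$ has a uniform expansion in powers of $h$ to every order, with smooth coefficients and leading term $H$. By interpolation with Step 1, the expansion also holds in $C^2$. The implicit function theorem now gives
$$V_l(\mathbb P)=H(x_l)+c_{l,1}h+c_{l,2}h^2+O(h^3).$$

*Step 3: the effect of sampling.* Suppose that $\mathbb P_n\in\mathcal G$. For a small constant $c$, Proposition A.3 applies to $\nu=\mathbb P+\lambda(\mathbb P_n-\mathbb P)$ for all complex $|\lambda|\le c/(\delta L)$. On this disc, $H^\nu(x)$ and $\nabla H^\nu(x)$ are bounded holomorphic functions of $\lambda$. Cauchy's estimates give
$$\nabla\widehat H=\nabla H^{\mathbb P}+O(\delta L),\qquad\widehat H(x)=H^{\mathbb P}(x)+(\mathbb P_n-\mathbb P)(\mathcal JF)+O(\delta^2L^2),$$
where $\mathcal JF$ is computed at $\nu=\mathbb P$.

Let $x^*=\hat x(\mathbb P)$. Since $H^{\mathbb P}\to H$ in $C^2$, the first estimate gives $|\hat x_l-x^*|\lesssim\delta L$. It follows that $V_l=\widehat H(x^*)+O(\delta^2L^2)$. The linear term at $x^*$ has mean zero and is $O(n)$, so the event $\mathbb P_n\notin\mathcal G$ contributes $O(n^{-9})$ to the expectation. Thus $b_{n,l}=V_l(\mathbb P)+O(\delta^2L^2)$, and $\delta^2L^2\lesssim(\log n)^3/N$. ∎

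### A.4 Proof of Theorem 5.1

Assumption 4.1 holds and $n\varepsilon^4\to\infty$. Hence $s_n\sim h/\sqrt N$, and the U-statistic in (15) is $o_P(s_n)$.

The weights $(1,-6,8)/3$ sum to one and cancel the terms in $h$ and $h^2$ in Lemma A.10. The remaining bias is $O(h^3+(\log n)^3/N)$, which is $o(s_n)$ by the two conditions on $\varepsilon$.

Since $\kappa=o(\varepsilon)$, we may take $\bar x=x_l$ in (15) for all three bandwidths. On the scale $\varepsilon$, the profile for the bandwidth $\varepsilon/\sqrt a$ is $a^{d/2-1}\psi_l(\sqrt a\,\cdot)$. Its Fourier transform is $-a^{-2}\zeta^\top A_l\zeta\,\varphi(\zeta/\sqrt a)$. The weighted sum of the three profiles therefore has transform $-\zeta^\top A_l\zeta\,\tilde\varphi(\zeta)$. Lindeberg's theorem gives the stated limit.

By Lemma A.4, at the point $\mathrm{Exp}_{\hat x_l}(\varepsilon z)$,
$$h^{-1}\big(p_k(\hat x_l,\cdot)-V_l\big)=\tfrac12z^\top A_lz+o(1)(1+|z|)^3.$$
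The left side is also $\preceq(1+r/\varepsilon)^2$ on all of $\mathbb M$. By (K2) and (3), we may replace $T$ by $Q$ and $q$ by $\rho$ in $\hat v_l$. So, with $Z\sim\mathcal N(0,I_d)$,
$$\hat v_l\to\mathbb E(Z^\top A_lZ)^2/\rho(x_l)=v_l.\qquad∎$$

### A.5 Proof of Proposition 5.3

Let $r_n=n^{-1/2}\log n$. With probability tending to one, $\mathbb P_n\in\mathcal G$ and the sample is $r_n/2$-dense in $\mathbb M$. Then $\mathcal U$ deformation retracts onto $\mathbb M$ along the fibers of the nearest point projection $\mathrm{pr}$ (Niyogi et al., 2008, Proposition 3.1 and its proof). Hence $\widehat H\circ\mathrm{pr}$ on $\mathcal U$ and $\widehat H$ on $\mathbb M$ have the same diagram. By stability, it suffices to bound $\widehat H(x+\mathbf n)-\widehat H(x)$ for normal vectors with $|\mathbf n|\le r_n$.

Put $\phi(y)=\langle\mathbf n,y-x\rangle/2h$. Then $K(x+\mathbf n,\cdot)$ is proportional to $K(x,\cdot)e^\phi$, so
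$$Tu(x+\mathbf n)-Tu(x)=\Gamma(u,e^\phi-1)(x)\big/T(e^\phi)(x).$$
Since $|\phi|\lesssim r_n|y-x|^2/h$, the function $K(x,\cdot)(e^\phi-1)/r_n$ obeys the bounds of a local kernel. In normal coordinates at $x$ it is even, up to $\varepsilon$ times a function with the same bounds.

For $u=p_j(y,\cdot)$ with $j\in\{k-2,k-1\}$, split $u=u^0+(u-u^0)$. By parity, the smooth part contributes $O(r_n\varepsilon(\varepsilon+\theta))$. The other part contributes $O(r_n\varepsilon\kappa)$. The bound extends to averages of such functions, so it applies to each variable of $p_k$ in turn. Therefore
$$\sup_{\mathcal U}|\widehat H-\widehat H\circ\mathrm{pr}|\lesssim r_n\varepsilon(\varepsilon+\kappa)=o(\varepsilon/\sqrt n).$$
For $d=2$ we have $s_n\ge\varepsilon/\sqrt n$, which completes the proof. ∎
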